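# An Exponential Separation between Filter and Convex Merit Function Line Searches in SQP Methods

Claude

*Autonomous unpublished manuscript*

We prove that a filter can give an SQP line search an advantage that no choice of penalty parameters in the merit function reproduces. The proof uses a family of two-variable inequality constrained problems with a large parameter $\Lambda$. The directions solve the standard QP subproblem with bounded, uniformly positive definite matrices, and the step sizes lie in $(0,1]$. The initial point lies in an explicit region at distance of order $\log\Lambda$ from the solution. A filter line search with step halving and small margins, performed for either sign of the objective slope, reaches the solution in $O(\log\Lambda)$ iterations without restoration. A monotone descent line search on a convex nondecreasing function of the objective and constraint values needs $\Omega(\Lambda^{1/3})$ iterations, even if that function is chosen anew, with hindsight, at every iteration. The exponent $1/3$ is sharp. We also prove lower bounds that are powers of $\Lambda$ for a class of funnel methods and, from a boundary point, for a fixed exact convex merit function combined with arbitrary positive definite matrices, nonmonotone acceptance, and boundedly many least-norm second-order corrections.

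## 1. Introduction

We study step acceptance in sequential quadratic programming (SQP) methods for the smooth problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\}.\tag{P}$$

Given a symmetric positive definite matrix $B_k$, such a method computes a direction $d_k$ from

$$\min\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\le0,\quad j\in I,\tag{1}$$

and moves to $x_k+\alpha_kd_k$ with $\alpha_k\in(0,1]$. We write $\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

Classically, $\alpha_k$ is chosen to decrease a penalty function such as $f+b\theta$ [1–4]. Fletcher and Leyffer [5] replaced the penalty function by a filter, whose global convergence was established in [6] for trust regions and in [7] for line searches. Funnel methods [8, 9] simplify the filter to one shrinking bound on $\theta$. Jin [10] combined the filter of [7] with the following subproblem, adapted from [3, 4]:

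$$\min\ \nabla f(x_k)^Td+\tfrac12d^TB_kd+b_kt\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\le t\ \ (j\in I),\quad 0\le t\le\theta(x_k).\tag{2}$$

On one test problem, the method of [10] took 35 iterations, against 627 and 332 for the penalty methods of [3, 4]. Larger numerical comparisons of filters and merit functions appear in [11–13].

Such experiments leave a basic question open: is a filter intrinsically stronger, or does it only spare the user a poor choice of penalty parameter? Better parameter rules do help [14]. The known complexity guarantees for line search SQP with merit functions [15, 16] are upper bounds and cannot decide the question. Neither can the Maratos effect [17], which affects filters too [18]. We know of no earlier theorem that separates the two strategies for all parameter rules.

We obtain such a theorem for the following problem in $x=(\xi,\zeta)\in\mathbb R^2$:

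$$\min\ \frac\Lambda2\bigl(1-g_1(x)\bigr)^2-3\xi\quad\text{s.t.}\quad g_1(x)=\zeta+\frac{e^\xi}{100}\le0,\quad g_2(x)=\xi\le0.\tag{P$_\Lambda$}$$

Let $\Lambda$ be large, and let the directions solve (1) with matrices whose eigenvalues lie in $[p,1]$, where $p>0$ is fixed. Let the initial point satisfy $|g_1|\le1/2$ and $\xi=-T$, where $T=(8/p)\ln\Lambda$. Our results are as follows.

(i) If the initial value of $g_1$ is outside $(0,0.02)$, the filter line search of Algorithm 1 below finds the solution in at most $T/2+3$ iterations, for every such sequence of matrices.

(ii) A monotone descent line search on convex nondecreasing functions of $(f,g)$ needs $\Omega(\Lambda^{1/3})=\Omega(e^{pT/24})$ iterations. This holds however the matrices, step sizes, and merit functions are chosen at each iteration. The order $\Lambda^{1/3}$ is attained.

(iii) A funnel method with fixed parameters needs $\Omega(\Lambda^{1/2})$ iterations, even with a Gauss–Newton or projection restoration phase.

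(iv) There is also a boundary point from which the filter needs two iterations, whereas a method confined to the initial level set of an exact convex merit function $f+P(g)$ needs $\Omega(\Lambda^{1/(2r+4)})$. That method may use arbitrary positive definite matrices, subproblem (2), and $r$ least-norm second-order corrections per iteration.

The mechanism is that the boundary becomes steadily more curved along the route, so long steps require a growing violation. The filter accepts these steps because $f$ falls. For a convex merit function, the need for a descent direction and the need for an actual decrease together allow the violation to grow only very slowly.

The closest earlier work known to us concerns other settings. Ascher and Osborne [19] showed that damping by the residual norm can slow Newton's method for equations. Jarre [20] proved that continuous piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. Our objective is also of Rosenbrock type, and (iv) uses the related idea that a thin curved level set admits only short steps. That idea does not apply to (ii), where the merit function changes at every step and there is no fixed level set.

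Section 2 defines the acceptance tests, and Section 3 states the algorithm and the assumptions. Results (i) and (ii) are proved in Section 4, and results (iii) and (iv) in Section 5. Section 6 discusses their scope.

## 2. The Structure of the Acceptance Tests

We use the filter in the form of [7, 10]. Fix $\gamma_\theta,\gamma_f\in(0,1)$, $\eta\in(0,1/2)$, and $\delta,s>0$. To an iterate $x_k$ we associate the region

$$\mathscr R_k=\{(\theta,f):\theta\ge(1-\gamma_\theta)\theta(x_k),\ f\ge f(x_k)-\gamma_f\theta(x_k)\}.$$

The filter $\mathscr F_k$ is the union of $\{\theta\ge u\}$ and some of the regions $\mathscr R_j$ with $j<k$. A trial point $x'=x_k+\alpha d_k$ is rejected if $(\theta(x'),f(x'))\in\mathscr F_k$. Otherwise, one checks the switching condition

$$\nabla f(x_k)^Td_k<0,\qquad-\alpha\nabla f(x_k)^Td_k>\delta\,\theta(x_k)^s.\tag3$$

If (3) holds, then $x'$ is accepted exactly when

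$$f(x')\le f(x_k)+\eta\alpha\nabla f(x_k)^Td_k.\tag4$$

If (3) fails, then $x'$ is accepted exactly when

$$\theta(x')\le(1-\gamma_\theta)\theta(x_k)\quad\text{or}\quad f(x')\le f(x_k)-\gamma_f\theta(x_k).\tag5$$

Next, put $F=(f,g_1,\dots,g_m)$. We call the move from $x$ to $x+\alpha d$ a *merit step* if there is a convex function $\Phi:\mathbb R^{1+m}\to\mathbb R$, nondecreasing in each argument, such that

$$(\Phi\circ F)'(x;d)<0,\qquad\Phi(F(x+\alpha d))\le\Phi(F(x)).\tag6$$

Here the prime denotes the one-sided directional derivative. If (6) holds with $\Phi\circ F=f+b\theta$ for some $b>0$, we call the move a *penalty step*.

This definition covers the $\ell_1$, $\ell_2$, and $\ell_\infty$ penalty functions, with a separate weight for each constraint if desired. It also covers quadratic penalties and the usual augmented Lagrangian for inequalities, with multipliers held fixed during each line search. The function $\Phi$ need not be exact and need not be related to the one used in the previous iteration. It may even be selected after the trial point has been evaluated.

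## 3. Description of the Algorithm and the Test Problems

The filter method that we analyze is the following.

**Algorithm 1.**

*Step 1.* Choose $x_1$, $u\ge1$, $\gamma_\theta,\gamma_f\in(0,0.01]$, $\eta\in(0,1/2)$, and $\delta,s>0$. Put $\mathscr F_1=\{\theta\ge u\}$ and $k=1$.

*Step 2.* Choose $B_k$ and solve (1). Stop if $d_k=0$.

*Step 3.* Try $\alpha=1,\frac12,\frac14,\dots$, and let $x_{k+1}$ be the first trial point accepted by the filter test of Section 2. If $\alpha$ falls below a threshold $\alpha_k^{\min}\le\gamma_\theta$, obtain $x_{k+1}$ from a restoration phase.

*Step 4.* If a trial step satisfying (3) was accepted, put $\mathscr F_{k+1}=\mathscr F_k$. Otherwise, put $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr R_k$. Increase $k$ by one and return to Step 2.

*Remark 2.* These ranges contain the line search constants used in the experiments of [10]. Following [7], we perform the line search for either sign of $\nabla f(x_k)^Td_k$, whereas [10] calls the restoration phase when this slope is nonnegative. Lemma 3 shows that the difference is essential.

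For $(\mathrm P_\Lambda)$ we use the notation

$$w=g_1(x),\qquad K=K(\xi)=e^\xi/100,\qquad X=\{x:\xi\le0,\ |w|\le\tfrac12\}.$$

A subscript $k$ means evaluation at $x_k$. On $X$ we have $\theta=\max\{w,0\}$. The gradients $\nabla g_1=(K,1)^T$ and $\nabla g_2=(1,0)^T$ are linearly independent everywhere, and

$$\nabla f=-\Lambda(1-w)\nabla g_1-3\nabla g_2.\tag7$$

Hence the only KKT point is the global minimizer $x^*=(0,-1/100)$, and its multipliers are $(\Lambda,3)$.

**Assumptions.** Fix $p\in(0,1]$ and put $D=4/p$.

(A1) The matrices satisfy $p\|d\|^2\le d^TB_kd\le\|d\|^2$ for all $k$ and $d$.

(A2) The initial point lies in $X$ and has $\xi_1=-T<0$.

(A3) The distance $T$ satisfies $T\ge2D\ln\Lambda$.

The upper constant $1$ in (A1) only fixes the scale of $f$. In Section 4, $\Lambda$ is at least a threshold depending only on $p$, and $c,C$ denote positive constants depending only on $p$.

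We also use the function

$$\varphi(h)=e^h-1-h=h^2\int_0^1(1-\sigma)e^{\sigma h}\,d\sigma.$$

For $h\ge0$, the integral representation gives

$$\frac{h^2}2\le\varphi(h)\le\frac{h^2e^h}2,\qquad\varphi(h/2)\le\frac{\varphi(h)}4\le e^{h/2}\varphi(h/2).\tag8$$

## 4. Iteration Bounds for Filters and Merit Functions

Our first lemma holds for any problem (P). It identifies the only steps through which a filter could outperform all penalty rules. The underlying view of a filter as a range of penalty parameters is close to that of Curtis and Nocedal [21].

**Lemma 3.** *Let $d\ne0$ solve (1) at $x$, and suppose that the filter test accepts $x'=x+\alpha d$. Then this move is a penalty step unless*

$$\nabla f(x)^Td\ge0,\qquad f(x')<f(x),\qquad\theta(x')\ge\theta(x).\tag9$$

*In particular, it is a penalty step if $f$ is convex or if $\nabla f(x)^Td<0$.*

*Proof.* The linearized violation along $d$ is convex and vanishes at step size one, so $\theta'(x;d)\le-\theta(x)$. If $\theta(x')<\theta(x)$, then (6) holds for large $b$.

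Suppose that $\theta(x')\ge\theta(x)$. If $\theta(x)>0$, then (4) or (5) gives $f(x')<f(x)$. If $\theta(x)=0$, then zero is feasible in (1), so $\nabla f(x)^Td<0$. In that case (3) holds, and (4) gives $f(x')<f(x)$. Thus either (9) holds, or $\nabla f(x)^Td<0$ and (6) holds for small $b>0$. Finally, the first two conditions in (9) are incompatible when $f$ is convex. □

For the rest of this section the problem is $(\mathrm P_\Lambda)$, and (A1) and (A2) hold. We begin by solving the subproblem.

**Lemma 4.** *At $x\in X$, the solution of (1) is*

$$d=(\ell,\,-w-K\ell)^T,\qquad\ell=\min\{\ell^0,-\xi\},\qquad\text{where } 2\le\ell^0\le D.$$

*The pair $(d,0)$ solves (2) whenever $b_k\ge2\Lambda$. For $\alpha\in(0,1]$, the point $x'=x+\alpha d$ lies in $X$. With $\Delta=w'-w$, it satisfies*

$$\xi'=\xi+\alpha\ell,\qquad w'=(1-\alpha)w+K\varphi(\alpha\ell),\tag{10}$$

$$\nabla f(x)^Td=\Lambda(1-w)w-3\ell,\qquad f(x')-f(x)=-\Lambda(1-w)\Delta+\frac\Lambda2\Delta^2-3\alpha\ell.\tag{11}$$

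*Proof.* Write $B$ for the matrix. Put $a=(1,-K)^T$, $e_2=(0,1)^T$, and

$$\ell^0=\frac{3+w\,a^TBe_2}{a^TBa}.$$

Since $1\le\|a\|^2\le1.0001$ and $|w\,a^TBe_2|\le0.51$, we have $2\le\ell^0\le D$. The vector $d=\ell a-we_2$ is feasible in (1), makes the first constraint active, and has norm at most $2D$. Define

$$\lambda_1=\Lambda(1-w)-e_2^TBd,\qquad\lambda_2=(\ell^0-\ell)\,a^TBa\in[0,4].$$

Taking inner products with $a$ and $e_2$ and using (7), we find that $\nabla f+Bd+\lambda_1\nabla g_1+\lambda_2\nabla g_2=0$. Also, $\lambda_2(\xi+\ell)=0$. For large $\Lambda$ we have $\lambda_1>0$ and $\lambda_1+\lambda_2\le2\Lambda$. This verifies the optimality conditions of both convex subproblems.

Formulas (10) and (11) follow by substitution. Finally, $\xi'\le0$ and

$$0\le K\varphi(\alpha\ell)\le\alpha K\varphi(\ell)\le\alpha K(\xi+\ell)\le\alpha/100,$$

so $|w'|\le1/2$. □

After a unit step we have $w'/K'=1-(1+\ell)e^{-\ell}$. Therefore, when $\alpha=1$,

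$$0<w'<K'\le0.01\ \text{ if }\ell>0,\qquad w'\ge K'/2\ \text{ if }\ell\ge2.\tag{12}$$

Each filter entry excludes only a narrow range of values of $w$. We call a trial point $x'$ of iteration $k$ *separated* if $w'\ge0$ and $|w'-w_j|>0.01\,w_j$ for every $j\le k$ with $w_j>0$.

**Lemma 5.** *Suppose that Algorithm 1 has not used restoration before iteration $k$. Then a separated trial point is accepted if $\nabla f(x_k)^Td_k\ge0$ or if (4) holds.*

*Proof.* We have $\theta(x')\le1/2<u$. It suffices to show that $(\theta(x'),f(x'))\notin\mathscr R_j$ for all $j\le k$, since the case $j=k$ implies (5). Note that $\xi'\ge\xi_j$.

If $w_j\le0$, then $f(x')<f(x_j)$. Indeed, $(1-w')^2\le(1-w_j)^2$, with strict inequality if $w_j<0$. If $w_j=0$, then $\xi'>\xi_j$ because $x_j\ne x^*$.

Let $w_j>0$. If $w'<0.99w_j$, then $\theta(x')<(1-\gamma_\theta)\theta(x_j)$. If $w'>1.01w_j$, then

$$f(x_j)-f(x')\ge\Lambda(w'-w_j)\Bigl(1-\frac{w'+w_j}2\Bigr)>\frac{\Lambda w_j}{200}\ge\gamma_f\theta(x_j).\qquad\square$$

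**Lemma 6.** *If $w_1\notin(0,0.02)$, then Algorithm 1 reaches $x^*$ in at most $T/2+3$ iterations. It never uses restoration, and it rejects at most one trial point.*

*Proof. The first iteration.* The unit trial point is separated by (12). If $w_1\ge0.02$, then the slope in (11) is positive, so the point is accepted. For the other case, (10) and (11) give, for any unit step,

$$f(x')-f(x)-\nabla f(x)^Td=\Lambda\bigl(\tfrac12\Delta^2-(1-w)w'\bigr).\tag{13}$$

If $-1/2\le w\le0$, then $\frac12\Delta^2\le w'^2+w^2$. Hence the right side of (13) is at most $\Lambda w^2\le\frac13|\nabla f(x)^Td|$. The slope is negative, so (4) holds.

*Later iterations with $\ell_k\ge2$.* Suppose that $k\ge2$, that $\ell_k\ge2$, and that all earlier steps were unit steps. By (12), the unit trial point has

$$w'\ge\varphi(2)K_k>4.3\,w_k.\tag{14}$$

Inductively, it is separated. Since $0<\Delta<w'<0.01$, the right side of (13) is negative. Thus (4) holds whenever the slope is negative, and Lemma 5 shows that the unit step is accepted. There are at most $T/2$ unit steps with $\ell_k\ge2$.

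*Reaching $\xi=0$.* If the steps above do not reach $\xi=0$, they lead to an iteration $k\ge2$ with $0<\ell=-\xi_k<2$. By (12), $w_k\ge e^{-2}/200$. The slope in (11) is therefore positive at every point of $X$ with $w\ge w_k/2$.

If the unit step is accepted, it reaches $\xi=0$. Otherwise, by Lemma 5, its value $w'=K_k\varphi(\ell)$ satisfies $|w'-w_j|\le0.01w_j$ for some $j$ with $2\le j\le k$. Then $w'\le1.01w_k$ and $\varphi(\ell)\le1.01$, so $\ell<1.2$. By (8) and (10), the half step has a value

$$w_{k+1}\in(0.5\,w_k,\ 0.76\,w_k).$$

It is separated by (14), and so it is accepted.

The next direction has $\ell_{k+1}=\ell/2$. By (8), its unit trial point has the value

$$K_ke^{\ell/2}\varphi(\ell/2)\in\bigl[w'/4,\ e^{0.6}w'/4\bigr]\subset[0.247\,w_j,\ 0.47\,w_j].$$

We have $w_i<0.233w_j$ for $2\le i<j$, and $w_i>0.5w_j$ for $j\le i\le k+1$. Also, $w_1\le0$ or $w_1\ge0.02$. Hence this trial point is separated and is accepted. It has $\xi=0$.

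*The last iteration.* At a point with $\xi=0$ and $w>0$ we have $\ell=0$, and the slope is positive. The unit trial point is $x^*$, which is separated and is therefore accepted. □

We turn to merit functions. The next lemma reduces the choice among all convex merit functions to a single inequality.

**Lemma 7.** *Consider a step as in Lemma 4 with $0<w<w'$. It is a merit step if and only if*

$$\Lambda w\Delta^2<6\ell(\Delta+\alpha w).\tag{15}$$

*In that case it is also a penalty step.*

*Proof.* Write $\Delta f=f(x')-f(x)$. By (11),

$$\Delta\cdot\nabla f(x)^Td+w\,\Delta f=\frac\Lambda2w\Delta^2-3\ell(\Delta+\alpha w).\tag{16}$$

Suppose that (6) holds, and let $\mu=(\mu_0,\mu_1,\mu_2)$ be a subgradient of $\Phi$ at $F(x)$. Monotonicity gives $\mu\ge0$, and convexity gives

$$\mu_0\nabla f(x)^Td-\mu_1w+\mu_2\ell<0,\qquad\mu_0\Delta f+\mu_1\Delta+\mu_2\alpha\ell\le0.$$

Multiply the first inequality by $\Delta$ and the second by $w$, and add. The terms in $\mu_1$ cancel, and those in $\mu_2$ are nonnegative. Hence the left side of (16) is negative, which is (15).

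Conversely, (15) gives $\nabla f(x)^Td/w<-\Delta f/\Delta$. The right side is positive because $w<w'\le1/2$. Any positive $b$ strictly between these two numbers makes the move a penalty step. □

In the next two lemmas, (A3) holds and $x_{k+1}=x_k+\alpha_kd_k$ with arbitrary $\alpha_k\in(0,1]$. Let $N$ be the first index with $\xi_N>-1$, and assume that it is finite. Then $1\le\ell_k\le D$ for $k<N$. We first show that a short run must carry a sizable violation, whatever test it uses.

**Lemma 8.** *Put $c_1=e^{-2D}/8$. If $k\le N$ and $\xi_k\ge-D\ln\Lambda$, then*

$$\frac{c_1K_k}N-\frac1\Lambda\le w_k\le K_k+\frac1\Lambda.\tag{17}$$

*Proof.* By (10), $w_k=w_1\prod_{j<k}(1-\alpha_j)+v_k$, where

$$v_1=0,\qquad v_{j+1}=(1-\alpha_j)v_j+K_j\varphi(\alpha_j\ell_j).$$

By (A3), $\sum_{j<k}\alpha_j\ge(\xi_k+T)/D\ge\ln\Lambda$. Hence $|w_k-v_k|\le1/\Lambda$. The bound $v_k\le K_k$ follows by induction from $1+\varphi(h)\le e^h$ for $h\ge0$.

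For the lower bound, let $i$ be the largest index with $\sum_{j=i}^{k-1}\alpha_j\ge1$. This sum is at most $2$, so $K_j\ge e^{-2D}K_k$ for $i\le j<k$. The numbers $\pi_j=\alpha_j\prod_{j<l<k}(1-\alpha_l)$ satisfy

$$0\le\pi_j\le\alpha_j,\qquad\sum_{j=i}^{k-1}\pi_j=1-\prod_{j=i}^{k-1}(1-\alpha_j)\ge1-e^{-1}>\frac12.$$

Using $\varphi(\alpha_j\ell_j)\ge\alpha_j^2/2$ and the Cauchy–Schwarz inequality, we obtain

$$v_k\ge\frac12\sum_{j=i}^{k-1}K_j\alpha_j\pi_j\ge\frac{e^{-2D}K_k}2\sum_{j=i}^{k-1}\pi_j^2\ge\frac{e^{-2D}K_k}{8N}.\qquad\square$$

A short run of merit steps cannot build up much violation.

**Lemma 9.** *Put $\omega=\Lambda^{-1/3}$. If all steps are merit steps and $N\le1/\omega$, then $w_N\le C\omega$.*

*Proof.* Let $k_1$ be the first index with $K_{k_1}>\omega$. For large $\Lambda$ we have $1<k_1\le N$ and $K_{k_1}\le e^D\omega$. Lemma 8 applies from $k_1$ onward and gives

$$w_{k_1}\le C\omega,\qquad w_k\ge c_1\omega^2-\omega^3\ge\frac{c_1\omega^2}2\quad(k_1\le k\le N).\tag{18}$$

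Consider the indices $k_1\le k<N$ with $\Delta_k=w_{k+1}-w_k>0$. Each satisfies (15). Put $h_k=\alpha_k\ell_k$, and divide these indices into two classes.

*Class 1: $\Delta_k\le\alpha_kw_k$.* Inequality (15) gives $\Delta_k^2\le12h_k\omega^3$. By (8) and (10), we also have $\Delta_k\le e^DK_kh_k^2/2$. Multiplying these bounds and taking cube roots yields

$$\Delta_k\le C\omega K_k^{1/3}h_k\le3C\omega\bigl(K_{k+1}^{1/3}-K_k^{1/3}\bigr).$$

The sequence $K_k$ is nondecreasing and bounded by $1$. Thus all increments of Class 1 together amount to at most $C\omega$.

*Class 2: $\Delta_k>\alpha_kw_k$.* Now (15) gives $\Delta_k\le12D\omega^3/w_k$. By (18), each such increment is at most $C\omega$. If $w_k\ge\omega$, it is at most $12D\omega^2$. Hence the increments of Class 2 that start from $w_k\ge\omega$ amount to at most $12D\omega^2N\le12D\omega$.

If $w_N<\omega$, there is nothing to prove. Otherwise, let $j\ge k_1$ be the smallest index such that $w_k\ge\omega$ for all $j\le k\le N$. Either $j=k_1$ or $w_{j-1}<\omega$, and in both cases the preceding bounds give $w_j\le C\omega$. The positive increments from $j$ to $N$ add at most $C\omega$. □

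The following construction shows that these estimates lose only a constant factor.

**Lemma 10.** *Under (A3), for any matrices satisfying (A1), the point $x^*$ can be reached in at most $T/2+C\Lambda^{1/3}$ penalty steps.*

*Proof.* The following moves are penalty steps:

(a) a unit step from $w\le0$ with $\ell>0$, by (11) with $b$ small;

(b) a step from $w>0$ with $w'\le w$, with $b$ large (if $w'=w$, then $f$ decreases);

(c) a unit step with $\ell\ge2$, $0<w<w'$, and $ww'\le1/\Lambda$, by Lemma 7.

If $0<w<K\varphi(\ell)$, then (10) gives an $\alpha\in(0,1)$ with $w'=w$. We call this move a *level step*; it is of type (b). With $h=\alpha\ell$, it satisfies $K\varphi(h)=hw/\ell$. Since $\varphi(h)\le h(e^h-1)$,

$$K'-K\ge w/D.\tag{19}$$

Put $\omega=\Lambda^{-1/3}$. For large $\Lambda$ we have $\ell\ge2$ whenever $K\le\omega$. The construction has three stages.

First, take unit steps while $K\le e^{-D}\omega^2$. There is at least one such step by (A3), and there are at most $T/2$. Each has $w'<\omega^2$, so each is of type (a), (b), or (c). By (12), this stage ends with $e^{-D}\omega^2/2\le w<K\le\omega^2$.

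Second, take level steps while $K\le e^{-2D}\omega$. They are available because $w<K$ and $\ell\ge2$. By (19), at most $C/\omega$ of them are needed, and afterwards $K\le e^{-D}\omega$. Then take one unit step. By (12), it gives $e^{-2D}\omega/2\le w'<K'\le\omega$, so it is of type (c).

Third, take level steps for as long as they are available. By (19), there are at most $C/\omega$ of them. When none is available, we have $\varphi(\ell)\le w/K<1$, and so $\ell=-\xi$. At most two unit steps of type (b) then reach $x^*$. □

**Theorem 11.** *For every $p\in(0,1]$ there are $\Lambda_0,c,C>0$ with the following property. Consider $(\mathrm P_\Lambda)$ with $\Lambda\ge\Lambda_0$, and assume (A1)–(A3). Let the directions solve (1), or (2) with $b_k\ge2\Lambda$, and let the step sizes lie in $(0,1]$.*

(A) *If $g_1(x_1)\notin(0,0.02)$, then Algorithm 1 reaches $x^*$ in at most $T/2+3$ iterations, without restoration.*

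(B) *Every sequence of merit steps satisfies $\|x_k-x^*\|\ge1$ and $\|d_k\|\ge1$ for all $k<c\Lambda^{1/3}$.*

(C) *Some sequence of at most $T/2+C\Lambda^{1/3}$ penalty steps reaches $x^*$.*

*In particular, let $T=2D\ln\Lambda$ and $g_1(x_1)\notin(0,0.02)$. Then the slowest run of Algorithm 1 takes $O(\log\Lambda)$ iterations, whereas the fastest sequence of merit steps takes $\Theta(\Lambda^{1/3})$.*

*Proof.* By Lemma 4, the two subproblems give the same directions. Parts (A) and (C) are Lemmas 6 and 10.

For (B), both inequalities hold as long as $\xi_k\le-1$, so it suffices to bound $N$ from below. If $N$ is infinite or exceeds $\Lambda^{1/3}$, we are done. Otherwise, $K_N>1/(100e)$, and Lemmas 8 and 9 give

$$\frac{c_1}{100e\,N}\le w_N+\frac1\Lambda\le C\Lambda^{-1/3}.$$

Hence $N\ge c\Lambda^{1/3}$. □

## 5. Comparison with Funnels and Corrected Steps

### 5.1. Funnel methods

By a *funnel run* on $(\mathrm P_\Lambda)$ with contraction factor $\kappa\in(0,1)$, we mean iterates $x_k$ and widths $\tau_1\ge\tau_2\ge\cdots$ with the following properties, where $d_k$ solves (1).

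(F1) We have $\theta(x_k)\le\tau_k$ for all $k$, and $\tau_{k+1}\le\kappa\tau_k$ whenever $\nabla f(x_k)^Td_k\ge0$.

(F2) Either $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\in(0,1]$, or $w_k>0$ and a restoration phase returns a point with $\xi_{k+1}\le\xi_k$ and $0\le w_{k+1}\le w_k$.

The line search funnel of [9] has property (F1), with a whole restoration phase counted as one iteration. Indeed, a nonnegative slope violates its switching condition, and its width contracts by a fixed factor after each h-type iteration or restoration. The restoration condition in (F2) holds for Gauss–Newton steps on $g_1$ and for Euclidean projection onto $\{g_1\le0\}$.

**Theorem 12.** *Assume (A1)–(A3). There are $c,\Lambda_0>0$, depending only on $p$, $\kappa$, and $\tau_1$, such that for $\Lambda\ge\Lambda_0$ every funnel run on $(\mathrm P_\Lambda)$ satisfies $\|x_k-x^*\|\ge1$ for all $k<c\Lambda^{1/2}$.*

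*Proof.* All iterates lie in $X$. Let $N$ be the first index with $\xi_N>-1$, which we may assume finite. Let $k_1$ be the first index with $\xi_{k_1}\ge-D\ln\Lambda$. For large $\Lambda$ we have $K_{k_1}\le1/\Lambda$.

The step sizes used before $k_1$ sum to at least $\ln\Lambda$. Therefore (10) and (F2) give $w_k\ge-1/\Lambda$ for all $k\ge k_1$. Since $(e^{h/2}-1)^2\le\varphi(h)$, each line search step with $k\ge k_1$ satisfies

$$\sqrt{K_{k+1}}-\sqrt{K_k}\le\sqrt{K_k\varphi(\alpha_k\ell_k)}\le\sqrt{w_{k+1}+1/\Lambda}.\tag{20}$$

Call such a step *costly* if $w_{k+1}\ge6D/\Lambda$. Every other iteration from $k_1$ onward increases $\sqrt K$ by at most $\sqrt{7D/\Lambda}$.

After a costly step, (11) shows that the next slope is nonnegative, so the width contracts. A costly step preceded by $i$ other costly steps therefore has $w_{k+1}\le\tau_1\kappa^i$. By (20), it increases $\sqrt K$ by at most $\sqrt{2\tau_1\kappa^i}$.

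Choose $H$, depending only on $\tau_1$ and $\kappa$, so that $\sum_{i\ge H}\sqrt{2\tau_1\kappa^i}\le1/40$. Each of the first $H$ costly steps multiplies $\sqrt K$ by at most $e^{D/2}$, and all other costly steps come after them. Consequently,

$$\frac1{20}<\sqrt{K_N}\le e^{HD/2}\,N\sqrt{7D/\Lambda}+\frac1{40}.$$

This gives $N\ge c\Lambda^{1/2}$. □

### 5.2. Arbitrary matrices, nonmonotone acceptance, and corrections

Now fix a merit function $\Psi=f+P(g_1,g_2)$, where $P:\mathbb R^2\to\mathbb R$ is convex and nondecreasing. We call $\Psi$ *exact* if $x^*$ is a local minimizer of $\Psi$. The function $P$ may depend on $\Lambda$.

In a *step with at most $r$ corrections*, the direction $d$ solves (1) or (2) at $x$, with any positive definite matrix and any $b_k>0$. For some $\alpha\in(0,1]$, the next iterate is one of the points $y_0,\dots,y_r$ given by

$$y_0=x+\alpha d,\qquad y_{i+1}=y_i-\frac{g_1(y_i)}{\|\nabla g_1(x)\|^2}\,\nabla g_1(x).\tag{21}$$

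**Theorem 13.** *Let $x_1=(-2,-e^{-2}/100)$. For every $p\in(0,1]$ and every integer $r\ge0$, there are $c,\Lambda_0>0$ such that the following hold on $(\mathrm P_\Lambda)$ for $\Lambda\ge\Lambda_0$.*

(A) *Under (A1), Algorithm 1 reaches $x^*$ in two iterations.*

(B) *Let $\Psi$ be exact. Suppose that a sequence of steps with at most $r$ corrections satisfies $\Psi(x_k)\le\Psi(x_1)$ for all $k$. Then $\|x_k-x^*\|\ge1$ for all $k<c\Lambda^{1/(2r+4)}$.*

*Proof.* (A) Here $w_1=0$ and $\ell_1=2$. The run consists of the first and last iterations in the proof of Lemma 6.

(B) In this proof, constants depend only on $r$. Exactness, (7), and the independence of the constraint gradients imply $(\Lambda,3)\in\partial P(0)$. Hence

$$\Psi(x)\ge P(0)+f(x)+\Lambda w+3\xi=P(0)+\frac\Lambda2+\frac\Lambda2w^2.$$

Monotonicity of $P$ gives $\Psi(x_1)\le P(0)+\Lambda/2+6$. Thus every iterate satisfies $|w|\le\varepsilon:=\sqrt{12/\Lambda}$. It suffices to prove that a step from an iterate with $\xi\in[-3,-1]$ changes $\xi$ by at most $C\varepsilon^{1/(r+2)}$.

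*The uncorrected step.* Let $\ell$ be the first component of $d$, and put $t=0$ in the case of subproblem (1). Feasibility gives $\nabla g_1^Td\le\varepsilon$ and $\xi+\ell\le\varepsilon$. If the first linearized constraint is active, then $\nabla g_1^Td=t-w\ge-\varepsilon$. If it is inactive, then shrinking $d$ slightly preserves feasibility, so $\nabla f^Td\le0$. In that case (7) gives $\nabla g_1^Td\ge-6|\ell|/\Lambda$.

Put $h=\alpha\ell$ and $z_i=g_1(y_i)$. In both cases,

$$|z_0-K\varphi(h)|\le2\varepsilon+6|h|/\Lambda.\tag{22}$$

Since $\xi+h\le\varepsilon$, we have $0\le K\varphi(h)\le|h|/50$. Hence $|z_0|\le2\varepsilon+|h|/25$ for large $\Lambda$.

*The corrections.* Let $\bar K_i$ be the mean of $K(\cdot)$ between the first coordinates of $y_i$ and $y_{i+1}$. From (21),

$$z_{i+1}=z_i\,\frac{K(K-\bar K_i)}{1+K^2}.\tag{23}$$

The $i$th correction changes the first coordinate by at most $|z_i|/100$. By induction, all first coordinates stay below $1$ and $|z_{i+1}|\le|z_i|/2$. Thus the corrections together change the first coordinate by at most

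$$|z_0|/50\le\varepsilon+|h|/1000.\tag{24}$$

It remains to bound $|h|$. Let $C_1$ be a sufficiently large absolute constant. If $|h|\le C_1\sqrt\varepsilon$, we are done. Otherwise, put $\hat h=\min\{|h|,1\}$. Since $\varphi(h)\ge|h|\hat h/3$ and $K\ge e^{-3}/100$, inequality (22) gives $z_0\ge c\hat h^2$ for large $\Lambda$.

By (24), the first coordinates of all the $y_i$ lie on one side of $\xi$, at distance at least $|h|/2$. Therefore $|K-\bar K_i|\ge c\hat h$, and (23) gives $|z_i|\ge c\hat h^{r+2}$ for $0\le i\le r$. One of these points is the next iterate, so $c\hat h^{r+2}\le\varepsilon$. For large $\Lambda$ this forces $|h|=\hat h\le C\varepsilon^{1/(r+2)}$. □

Table 1 collects the bounds. In its first three rows, $T=2D\ln\Lambda$.

TABLE 1: Proved iteration counts on $(\mathrm P_\Lambda)$.

| Acceptance test | Matrices | Initial point | Iterations |
|---|---|---|---|
| Filter | (A1) | (A2), $w_1\notin(0,0.02)$ | $O(\log\Lambda)$ |
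| Best sequence of convex merit functions | (A1) | (A2) | $\Theta(\Lambda^{1/3})$ |
| Funnel satisfying (F1), (F2) | (A1) | (A2) | $\Omega(\Lambda^{1/2})$ |
| Filter | (A1) | $\xi_1=-2$, $w_1=0$ | $2$ |
| Fixed exact $\Psi$, nonmonotone, $r$ corrections | Any positive definite | $\xi_1=-2$, $w_1=0$ | $\Omega(\Lambda^{1/(2r+4)})$ |

## 6. Conclusion

On a family of problems with two variables, a convex feasible set, independent constraint gradients, and a unique KKT point, the filter line search is exponentially faster than every monotone line search on convex merit functions, under the hypotheses of Theorem 11. Both sides use the same subproblem and the same class of matrices. No rule for updating weights or multipliers between line searches can close the gap. By Lemma 3, the gap comes from steps on which $f$ does not fall to first order but falls in the end. Such steps require a nonconvex objective, and they are lost when the line search is skipped for nonnegative slopes.

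These results do not say that filters are faster on every problem. Theorem 11(B) also does not cover merit functions whose multipliers move during the line search, the nonconvex acceptance region of [21], or elastic directions with $t>0$. Arbitrary positive definite matrices, elastic directions, nonmonotone acceptance, and the corrections (21) are covered only for a fixed exact merit function, in Theorem 13. Whether a similar separation holds against primal-dual merit functions remains open.
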